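# Half of the Spectrum: The Limit of Generalised Projections for Time Bounded Reachability of CTMCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salamati, Soudjani and Majumdar approximate time bounded reachability in a continuous-time Markov chain (CTMC) by a generalised projection, which restricts the dynamics to an invariant subspace. We determine how many dimensions such a reduction needs in the worst case. Consider a chain with $m$ transient states, exit rates at most $\gamma$ and one initial distribution, and fix a tolerance in $(0,1)$ to be met at all horizons up to $T$. We show that $m/2+o(m)$ dimensions suffice whenever the dynamics is observable and $\gamma T\le\exp(m^c)$, where $c>0$ is a small absolute constant. The chain need not be reversible. The fraction $1/2$ cannot be lowered once $\gamma T\ge 2m$. To show this, we find the exact threshold for filling an initially empty $M/M/1$ queue with arrival rate $\lambda$ and service rate $\mu<\lambda$. For large capacity, the best uniform error drops from one to zero as the retained fraction of dimensions crosses $\frac12-\frac2\pi\arctan\sqrt{\mu/\lambda}$. If one reduced system must serve two initial states, there are chains from which no dimension can be removed.

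## 1 Introduction

Continuous-time Markov chains (CTMCs) are a standard model for queues and other systems whose behaviour depends on random delays. Checking their temporal properties comes down to *time bounded reachability*: computing the probability that a target is reached before a deadline [2]. For a chain with $m$ transient states, this probability is an output of a linear system $\dot X=AX$ of dimension $m$.

Salamati, Soudjani and Majumdar [1] proposed to solve a smaller system $\dot{\bar X}=\bar A\bar X$ instead. The two systems are linked by a matrix $P$ with $AP=P\bar A$, a relaxation of probabilistic bisimulation. They obtain $P$ from a Schur decomposition and bound the error with a Lyapunov function. Their algorithm raises the order $r$ of the reduced system until the bound meets the tolerance. It comes with no guarantee that this happens before $r=m$.

In this paper, we ask how small $r$ can be when $P$ and the reduced initial state are chosen in the best possible way. We measure the true error, uniformly over the horizons in $[0,T]$. Our lower bounds therefore apply to every ordering of the Schur form and to every Lyapunov function.

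**Upper bound.** Our main result is that almost half of the eigenvalues of a large CTMC are redundant (Theorem 1). Suppose that the exit rates are at most $\gamma$ and that $\gamma T\le\exp(m^c)$. Then the reachability probability from any one initial distribution is approximated within $m^{-c}$ using at most $m/2+m^{1-c}$ eigenvalues. If the dynamics is observable, the approximation is the output of a reduction of the kind computed in [1]. The result is asymptotic, and the absolute constant $c$ that we obtain is very small.

No such statement holds for general stable systems. The factor $1/2$ comes from an inequality for Markov chains (Lemma 3), which bounds the dissipation of a diagonal Lyapunov function from below by half of a sum over the eigenvalues.

**Lower bound.** The matching example is the $M/M/1$ queue, the first benchmark of [1]. For fixed rates $\mu<\lambda$ and an initially empty queue, we compute the exact fraction of dimensions that must be kept (Theorem 2). Below this fraction, every reduction has error $1-o(1)$ before the mean filling time. The fraction tends to $1/2$ as $\mu/\lambda\to0$. We also show that the restriction to one initial distribution is necessary (Proposition 2).

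Reduction to an invariant subspace is known in control theory as modal reduction [3, 4], and the relation $AP=P\bar A$ is known in probability as intertwining [5]. Recent work bounds the error of a given aggregation or linear reduction of a Markov chain [6, 7, 8]. Aznagulov [9] counts the states that a reversible chain needs in order to reproduce two prescribed modes. We know of no earlier result guaranteeing that a positive fraction of the modes of a general chain can be discarded.

Several of our tools are classical. For $\mu=0$, the reduced outputs of the queue are polynomials multiplied by an exponential. In that case the lower bound reflects the theorem of Mhaskar and Saff [10] on where weighted polynomials live, and Lemma 6 is an inequality of the same kind. Lemma 1 is the interpolation formula for rational functions with prescribed poles [11]. Lemma 2 adapts Carleman's determinant bound for resolvents [12]. Lemma 3 uses the renewal structure of the diagonal of the resolvent [13]. The principle behind Lemma 5, that a finite chain must damp its oscillations, goes back to Dmitriev and Dynkin [14].

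## 2 Continuous-Time Markov Chains

We consider a CTMC with state space $S\uplus\{\mathbf{good},\mathbf{bad}\}$, where $|S|=m$ and the last two states are absorbing. Let $A$ be the block of the generator indexed by $S$. Its off-diagonal entries are nonnegative and its row sums are nonpositive. Let $\beta$ be the vector of rates into $\mathbf{good}$, let $\gamma=\max_j|A_{jj}|$, and let the row vector $\alpha$ be an initial distribution on $S$.

**Assumption 1.** The matrix $A$ is stable. Equivalently, every state of $S$ is transient.

This holds for the chains considered in [1], and we assume it throughout. The largest mean absorption time is $\|A^{-1}\|_\infty$.

Put $x=-A^{-1}\beta\in[0,1]^m$ and $d=\alpha x$. The probability of reaching $\mathbf{good}$ by time $t$ is
$$d-y(t),\qquad y(t):=\alpha e^{tA}x .$$
Thus $y(t)$ is the probability of first reaching $\mathbf{good}$ after time $t$. It is nonincreasing and takes values in $[0,1]$.

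**Definition 1.** A *reduction of order $r$* consists of $P\in\mathbb R^{m\times r}$, $\bar A\in\mathbb R^{r\times r}$ and $\bar x\in\mathbb R^r$ with $AP=P\bar A$. Its *output* is $\bar y(t)=\alpha Pe^{t\bar A}\bar x$. Its *error* on $[0,T]$ is $\sup_{0\le t\le T}|y(t)-\bar y(t)|$, where $T=\infty$ stands for all $t\ge0$.

In the notation of [1], $X(0)=-x$ and $\bar X(0)=-\bar x$. Generalised projections are introduced there as stochastic matrices, but the algorithm uses columns of a Schur basis. Our lower bounds allow any $P$, and our upper bounds use Schur columns.

The pair $(\alpha,A)$ is *observable* if $\alpha,\alpha A,\dots,\alpha A^{m-1}$ are linearly independent. For fixed $\alpha$, this fails only on a proper algebraic subset of the matrices $A$.

We write $\mathbb C_+$ for the open right half-plane and $\hat g$ for the Laplace transform of $g$. Norms of functions are taken on $[0,\infty)$ unless indicated otherwise. Spectra and their subsets are multisets. A multiset is *symmetric* if it is invariant under complex conjugation.

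## 3 Halving the Order of a CTMC

### 3.1 From Reductions to Exponential Sums

For a finite multiset $\Lambda\subset\mathbb C_+$, let $E(\Lambda)$ be the span of the functions $t^ke^{-\nu t}$, where $\nu\in\Lambda$ and $k$ is less than the multiplicity of $\nu$.

**Proposition 1.** *The output of a reduction of order $r$ lies in $E(\Lambda)$ for some $\Lambda\subseteq\operatorname{spec}(-A)$ with $|\Lambda|\le r$. Conversely, let $(\alpha,A)$ be observable and let $\Lambda\subseteq\operatorname{spec}(-A)$ be symmetric. Then every real function in $E(\Lambda)$ is the output of a reduction of order $|\Lambda|$.*

*Proof.* The range of $P$ is invariant under $A$, and $\bar y(t)=\alpha e^{tA}P\bar x$. This gives the first claim.

For the converse, order a real Schur decomposition of $A$ so that $-\Lambda$ comes first. Let $P$ consist of the first $|\Lambda|$ Schur vectors, and let $\bar A$ be the leading block. By observability, $\bar x\mapsto\bar y$ is an injective linear map into the real functions of $E(\Lambda)$. Both spaces have dimension $|\Lambda|$, so the map is onto. ∎

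For $\nu\in\mathbb C_+$ and $z\in\mathbb C_+$, define
$$b_\nu(z)=\frac{z-\nu}{z+\bar\nu},\qquad w_\nu(z)=\frac{\operatorname{Re}\nu}{|z+\bar\nu|^2},\qquad B_\Lambda=\prod_{\nu\in\Lambda}b_\nu,\qquad w_\Lambda=\sum_{\nu\in\Lambda}w_\nu .$$
We always write $\sigma=\operatorname{Re}z$. Then
$$|b_\nu(z)|^2=1-4\sigma w_\nu(z).\tag{1}$$
The next lemma shows that $\Lambda$ is a good set of exponents if $B_\Lambda$ nearly annihilates the trajectory.

**Lemma 1.** *Let $L$ be a matrix with spectrum in $\mathbb C_+$. Let $g(t)=\alpha e^{-tL}v$ and $g_1(t)=\alpha e^{-tL}B_\Lambda(L)v$. There is $\bar g\in E(\Lambda)$ with*
$$\|g-\bar g\|_\infty\le\|g_1\|_\infty+\|g_1\|_2\sum_{\nu\in\Lambda}\sqrt{2\operatorname{Re}\nu}.$$

*Proof.* Write $B_\Lambda=p/\tilde p$ with $p(z)=\prod_\Lambda(z-\nu)$, and put
$$\Theta(s)=\frac{\tilde p(-s)}{p(-s)}=\prod_{\nu\in\Lambda}\frac{s-\bar\nu}{s+\nu}.$$
Then
$$\hat g(s)-\Theta(s)\hat g_1(s)=\frac{\alpha(s+L)^{-1}\big[p(-s)\tilde p(L)-\tilde p(-s)p(L)\big]\tilde p(L)^{-1}v}{p(-s)}.$$
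The bracket is divisible by $s+L$, and the quotient has degree less than $|\Lambda|$ in $s$. So this expression is the transform of some $\bar g\in E(\Lambda)$.

We have $g-\bar g=g_1+k*g_1$, where $\hat k=\Theta-1$. Each factor of $\Theta$ has modulus one on the imaginary axis. It differs from $1$ by the transform of $2(\operatorname{Re}\nu)e^{-\nu t}$, whose $L^2$ norm is $\sqrt{2\operatorname{Re}\nu}$. Telescoping and Plancherel's theorem give $\|k\|_2\le\sum_\Lambda\sqrt{2\operatorname{Re}\nu}$. The Cauchy–Schwarz inequality completes the proof. ∎

### 3.2 A Lyapunov Function and Its Dissipation

Rescale time so that $\min\{T,\|A^{-1}\|_\infty\}=1$. Put $L=I-A$ if $T=1$, and $L=-A$ otherwise. In both cases $-L$ generates a chain with killing, and $\|L^{-1}\|_\infty\le1$. Define
$$\Sigma=\operatorname{spec}(L),\qquad K=m(2+2\gamma),\qquad \boldsymbol\pi=\tfrac1m\mathbf 1^TL^{-1}.$$
Then $\boldsymbol\pi L\ge0$, $\sum_j\pi_j\le1$ and $\pi_j\ge1/(mL_{jj})\ge1/K$. Every $\nu\in\Sigma$ satisfies
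$$1\le\operatorname{Re}\nu\le|\nu|\le K.$$
For the lower bound, integrate the entrywise inequality $e^{-t\operatorname{Re}\nu}|v|\le e^{-tL}|v|$ for an eigenvector $v$. The upper bound follows from Gershgorin's theorem.

We use the norm $\|v\|^2=\sum_j\pi_j|v_j|^2$, which satisfies $\|v\|\le\|v\|_\infty\le\sqrt K\|v\|$. In the rest of Section 3, inner products, adjoints, operator norms and Frobenius norms refer to it. In particular, $\|N\|_F^2=\sum_{j,k}\pi_j|N_{jk}|^2/\pi_k$.

Since $e^{-tL}$ is substochastic and $\boldsymbol\pi e^{-tL}\le\boldsymbol\pi$, Jensen's inequality shows that $e^{-tL}$ is a contraction. So $\|v\|^2$ is a Lyapunov function, and $H:=(L+L^*)/2\succeq0$.

For $z\in\mathbb C_+$, let $G(z)=(z+L)^{-1}$. Then $\|G(z)\|\le1/\sigma$ and
$$\tfrac12(G+G^*)=\sigma G^*G+G^*HG=\sigma GG^*+GHG^*.\tag{2}$$
Define the *dissipation* at $z$ by
$$q(z):=\|H^{1/2}G(z)\|_F^2=\operatorname{Re}\operatorname{tr}G(z)-\sigma\|G(z)\|_F^2.\tag{3}$$
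As $L$ is real, $q(\bar z)=q(z)$. By Cramer's rule, $B_\Sigma(z)(z-L)^{-1}$ is analytic in $\mathbb C_+$. It is small wherever the dissipation is large.

**Lemma 2.** *For $z\in\mathbb C_+$, we have $\|B_\Sigma(z)(z-L)^{-1}\|\le\frac2\sigma e^{-2\sigma q(z)}$.*

*Proof.* By continuity, assume $z\notin\Sigma$. Let $U=(L-z)(L+\bar z)^{-1}=I-2\sigma G(\bar z)$. By (2),
$$I-U^*U=4\sigma G(\bar z)^*HG(\bar z).$$
Hence the singular values $s_1\ge\dots\ge s_m$ of $U$ are at most one, and $\sum_k(1-s_k^2)=4\sigma q(z)$. Since $|\det U|=|B_\Sigma(z)|$,
$$|B_\Sigma(z)|\,\|U^{-1}\|=\prod_{k<m}s_k\le\exp\Big(-\tfrac12\sum_{k<m}(1-s_k^2)\Big)\le e^{1/2-2\sigma q(z)}.$$
Finally, $(L-z)^{-1}=G(\bar z)U^{-1}$ has norm at most $\|U^{-1}\|/\sigma$. ∎

We now bound the dissipation from below in terms of the eigenvalues. This is where the factor $1/2$ arises.

**Lemma 3.** *For real $s>0$, we have $q(s)\ge\frac12w_\Sigma(s)$.*

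*Proof.* Fix a state $k$. Let $\tau_k$ be its hitting time in the killed chain, and put
$$\phi_j(s)=\mathbb E_j[e^{-s\tau_k}],\qquad \psi(s)=1/G_{kk}(s).$$
The strong Markov property gives $G_{jk}(s)=\phi_j(s)/\psi(s)$. Jensen's inequality gives $\phi_j(s)^2\le\phi_j(2s)$. Also, $\boldsymbol\pi L\ge0$ implies $2s\,\boldsymbol\pi G(2s)\le\boldsymbol\pi$. Therefore
$$\frac1{\pi_k}\sum_j\pi_jG_{jk}(s)^2\le\frac{\psi(2s)}{\pi_k\psi(s)^2}\sum_j\pi_jG_{jk}(2s)\le\frac{\psi(2s)}{2s\,\psi(s)^2}.$$

The $(k,k)$ entry of $(s+L)G(s)=I$ reads
$$\psi(s)=s+L_{kk}+\sum_{j\ne k}L_{kj}\phi_j(s).$$
Each $\phi_j$ is convex and $L_{kj}\le0$ for $j\neq k$, so $\psi$ is concave. Thus $\psi(2s)\le\psi(s)+s\psi'(s)$. Moreover, $\psi'/\psi^2=(G^2)_{kk}$. Summing over $k$ yields
$$2s\|G(s)\|_F^2\le\operatorname{tr}G(s)+s\operatorname{tr}G(s)^2.$$
By (3),
$$2q(s)\ge\operatorname{tr}\big(G(s)-sG(s)^2\big)=\sum_{\nu\in\Sigma}\operatorname{Re}\frac{\nu}{(s+\nu)^2}.$$
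It remains to note that
$$\operatorname{Re}\frac{\nu}{(s+\nu)^2}=\frac{(s^2+|\nu|^2)\operatorname{Re}\nu+2s|\nu|^2}{|s+\nu|^4}\ge\frac{\operatorname{Re}\nu}{|s+\nu|^2}.\qquad∎$$

For complex $z$, nearly the same bound holds if we count only the eigenvalues whose modulus is far from $|z|$.

**Lemma 4.** *Let $z\in\mathbb C_+$ and $0<\eta<1$. Suppose that $|z|/|\nu|\notin(\eta^2,\eta^{-2})$ for every $\nu$ in $\Lambda\subseteq\Sigma$. Then*
$$2q(z)\ge\frac{(1-\eta)^2}{1+5\eta^2}\,w_\Lambda(z).$$

*Proof.* Put $s_1=|z|/\eta$ and $s_2=\eta|z|$, and define
$$f_1(\zeta)=\frac{z+\zeta}{s_1+\zeta},\qquad f_2(\zeta)=\eta\,\frac{z+\zeta}{s_2+\zeta}.$$
At $\zeta=\pm\mathrm i|z|a$ with $a\ge0$,
$$|f_1|^2+|f_2|^2\le\frac{\eta^2(1+a)^2}{1+\eta^2a^2}+\frac{\eta^2(1+a)^2}{\eta^2+a^2}\le1+5\eta^2.$$
To see the last step, note that $a\mapsto1/a$ swaps the two terms. For $a\le1$, the first is at most $4\eta^2$, and the second is at most $1+\eta^2$ by Cauchy–Schwarz.

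We use the following form of von Neumann's inequality, a consequence of Sz.-Nagy's dilation theorem [15]. If $e^{-tL}$ is a contraction semigroup and $f_1,f_2$ are rational and bounded on $\mathbb C_+$, then
$$f_1(L)f_1(L)^*+f_2(L)f_2(L)^*\preceq\sup_{\mathrm i\mathbb R}\big(|f_1|^2+|f_2|^2\big)\,I.$$
Since $G(s_1)=G(z)f_1(L)$ and $\eta G(s_2)=G(z)f_2(L)$, this and Lemma 3 give
$$2(1+5\eta^2)q(z)\ge2q(s_1)+2\eta^2q(s_2)\ge w_\Sigma(s_1)+\eta^2w_\Sigma(s_2).$$
If $|z|\le\eta^2|\nu|$, then $s_1+|\nu|\le(1+\eta)|\nu|\le|z+\bar\nu|/(1-\eta)$. If $|\nu|\le\eta^2|z|$, then $(s_2+|\nu|)/\eta\le(1+\eta)|z|\le|z+\bar\nu|/(1-\eta)$. In either case, $\nu$ contributes at least $(1-\eta)^2w_\nu(z)$. ∎

### 3.3 Weakly Damped Oscillations

When $|z|$ is comparable to the eigenvalues, we use (3) directly. The next lemma shows that its negative term is small on average near the imaginary axis. In the rest of Section 3, $C$ denotes a positive absolute constant that may change from line to line.

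**Lemma 5.** *For $\rho>0$ and $0<\delta\le1$,*
$$\delta\rho\int_{\rho\le|\omega|\le2\rho}\|G(\delta\rho+\mathrm i\omega)\|_F^2\,d\omega\le C\delta^{1/7}m.\tag{4}$$
*Moreover, at most $C\delta^{1/7}m$ eigenvalues $\nu\in\Sigma$ satisfy $\rho\le|\operatorname{Im}\nu|\le2\rho$ and $\operatorname{Re}\nu\le\delta\rho$.*

*Proof.* The proof does not use the normalisation of $L$, so we replace $L$ by $L/\rho$ and assume $\rho=1$. By symmetry, it suffices to integrate over $[1,2]$. Write $G=G(\delta+\mathrm i\omega)$, and put
$$k_j=\delta\int_1^2(GG^*)_{jj}\,d\omega,\qquad J=\sum_jk_j,\qquad p_{jk}(t)=(e^{-tL})_{jk}.$$
We must bound $J$.

By (2), $\delta(GG^*)_{jj}\le\operatorname{Re}G_{jj}$. The Poisson formula for the nonnegative harmonic function $\operatorname{Re}G_{jj}$ then gives
$$k_j\le5\pi\,G_{jj}(1+\delta)\le5\pi\int_0^\infty e^{-t}p_{jj}(t)\,dt\le C\int_0^1p_{jj}(t)\,dt.$$
The last step uses $\int_n^{n+1}p_{jj}\le\int_0^1p_{jj}$, which follows from the strong Markov property. Since $0\le p_{jj}\le1$,
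$$\int_0^1t^2p_{jj}(t)\,dt\ge\frac13\Big(\int_0^1p_{jj}(t)\,dt\Big)^3\ge\frac{k_j^3}{C}.\tag{5}$$

Next, let $t\in[0,1]$, $\omega\in[1,2]$ and $N=\mathrm i\omega+L$. Using $e^{-tL}\mathbf 1\le\mathbf 1$ and $\boldsymbol\pi e^{-tL}\le\boldsymbol\pi$, we obtain for every $v\in\mathbb C^m$
$$\begin{aligned}
t\|Nv\|\,\|v\|&\ge\operatorname{Re}\langle v-e^{-tN}v,v\rangle\\
&\ge\tfrac12\sum_{j,k}\pi_jp_{jk}(t)\,|v_j-e^{-\mathrm i\omega t}v_k|^2\\
&\ge(1-\cos\omega t)\sum_j\pi_jp_{jj}(t)|v_j|^2 .
\end{aligned}$$
Here $1-\cos\omega t\ge t^2/3$. Take $v=Gv_0$ with $\|v_0\|=1$, so that $\|Nv\|=\|v_0-\delta Gv_0\|\le2$. Summing over an orthonormal basis of vectors $v_0$ gives
$$t^2\sum_jp_{jj}(t)(GG^*)_{jj}\le6\sqrt m\,\|G\|_F.$$
Multiply by $\delta$ and integrate over $t$ and $\omega$. By (5) and Cauchy–Schwarz,
$$J^4/m^3\le\sum_jk_j^4\le C\sqrt{m\delta J}.$$
This proves (4).

Schur's inequality gives $\|G(z)\|_F^2\ge\sum_{\nu\in\Sigma}|z+\nu|^{-2}$. So each eigenvalue in the second claim contributes at least $1/5$ to the left side of (4). ∎

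### 3.4 Selecting the Eigenvalues

We group the eigenvalues into small cells and discard slightly less than half of each crowded cell.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$. Let $T\in(0,\infty]$, and suppose that*
$$\gamma\min\{T,\|A^{-1}\|_\infty\}\le\exp(m^c).$$
*Then there is a symmetric $\Lambda\subseteq\operatorname{spec}(-A)$ with $|\Lambda|\le m/2+m^{1-c}$ such that, for every initial distribution $\alpha$, some real $\bar y\in E(\Lambda)$ satisfies $|y-\bar y|\le m^{-c}$ on $[0,T]$.*

*If $(\alpha,A)$ is observable, there is therefore a reduction of order at most $m/2+m^{1-c}$ with error at most $m^{-c}$ on $[0,T]$.*

*Proof.* Use the normalisation of Section 3.2, and set
$$c=\tfrac1{2000},\qquad\eta=m^{-1/500},\qquad\theta=\eta^{14},\qquad\delta=\eta^{449}.$$
For large $m$, we have $\ln K\le1/\eta$.

We will approximate $g(t)=\alpha e^{-tL}x$ within $C\eta$ on $[0,\infty)$, using exponents from $\Sigma$. This suffices. If $L=-A$, then $g=y$. If $L=I-A$, we multiply by $e^t$, which moves the exponents back to $\operatorname{spec}(-A)$ and increases the error on $[0,1]$ by a factor of at most $e$.

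**Step 1: the discarded eigenvalues.** Apply Lemma 5, with $4\theta$ in place of $\delta$, to the $O(1/\eta)$ dyadic ranges covering $[1/2,K]$. It shows that at most $C\eta^{-1}\theta^{1/7}m=C\eta m$ eigenvalues have $\operatorname{Re}\nu<\theta|\nu|$.

Cut the region
$$\{\nu:\ 1\le|\nu|\le K,\ \operatorname{Re}\nu\ge\theta|\nu|,\ \operatorname{Im}\nu\ge0\}$$
into at most $C\eta^{-31}$ cells, using a grid of mesh $\eta\theta$ in $(\ln|\nu|,\arg\nu)$. The *class* of a cell consists of the eigenvalues $\nu$ for which $\nu$ or $\bar\nu$ lies in the cell. Call a class *heavy* if it has at least $\eta^{32}m$ elements, and let $\Sigma_0$ be the union of the heavy classes. Then $|\Sigma_0|\ge(1-C\eta)m$.

From each heavy class of size $n$, choose a symmetric subset whose size is between $(\frac12-\sqrt\eta)n-2$ and $(\frac12-\sqrt\eta)n$. Let $D$ be the union of these subsets, and let $\Lambda=\Sigma\setminus D$. Then
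$$|\Lambda|\le(\tfrac12+2\sqrt\eta)m\le m/2+m^{1-c}.$$

Two points $\nu,\nu'$ of one cell satisfy $|\nu-\nu'|\le3\eta\operatorname{Re}\nu$, while $|z+\bar\nu|\ge\operatorname{Re}\nu$ for $z\in\mathbb C_+$. So $w_\nu(z)+w_{\bar\nu}(z)$ varies by a factor of at most $1+C\eta$ within a class. As $D$ and $\Sigma_0$ are symmetric,
$$2w_D(z)\le(1+C\eta)(1-2\sqrt\eta)\,w_{\Sigma_0}(z)\qquad(z\in\mathbb C_+).\tag{6}$$

**Step 2: a small change of the initial vector.** To cancel the negative term in (3), define
$$u(z)=90\sum_\rho\int_{\rho\le|\omega|\le2\rho}\frac{(\delta\rho)^2\,\|G(\delta\rho+\mathrm i\omega)\|_F^2}{z+\delta\rho-\mathrm i\omega}\,d\omega .$$
Here $\rho$ runs over the $O(1/\eta)$ integer powers of two in $[\eta^3,K\eta^{-3}]$. The function $u$ is analytic near the closed right half-plane, has nonnegative real part there, and is $O(1/|z|)$ at infinity. For each of these $\rho$, we claim that
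$$\operatorname{Re}u(z)\ge2\sigma^2\|G(z)\|_F^2\quad\text{if }\rho\le|\operatorname{Im}z|\le2\rho\text{ and }0<\sigma\le\delta\rho.\tag{7}$$
The range of integration contains an interval of length $\delta\rho$ on which $|\omega-\operatorname{Im}z|\le\delta\rho$. On this interval, $\operatorname{Re}(z+\delta\rho-\mathrm i\omega)^{-1}\ge1/(5\delta\rho)$. With $z'=\delta\rho+\mathrm i\omega$, the identity $G(z)=G(z')(I+(z'-z)G(z))$ gives $\sigma\|G(z)\|_F\le3\delta\rho\|G(z')\|_F$. These two bounds prove (7).

Put $x'=e^{-u(L)}x$. Cauchy's formula on the imaginary axis gives
$$\alpha e^{-tL}(x-x')=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm ist}\big(1-e^{-u(\mathrm is)}\big)\,\hat g(-\mathrm is)\,ds.$$
The function $g$ is nonincreasing, takes values in $[0,1]$, and has integral at most one. Hence $|\hat g(-\mathrm is)|\le\min\{1,2/|s|\}$. Also, $|1-e^{-u}|\le|u|$. For $\rho\le|\omega|\le2\rho$, splitting the integral at $|s|=\rho/2$ and $|s|=4\rho$ shows that
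$$\int_{\mathbb R}\frac{ds}{(1+|s|)\,|\delta\rho+\mathrm i(s-\omega)|}\le\frac C\rho\ln\frac{2+\rho}\delta\le\frac C{\rho\eta}.$$
By (4), the numerator in the term of $u$ indexed by $\rho$ has integral at most $C\rho\,\delta^{8/7}m$. Summing over $\rho$, we obtain
$$\sup_{t\ge0}|\alpha e^{-tL}(x-x')|\le C\eta^{-2}\delta^{8/7}m\le C\eta^{11}.\tag{8}$$

**Step 3: a contour around the discarded eigenvalues.** Choose $h\in[\eta^{-2},2\eta^{-2}]$ so that the level set
$$\mathcal C=\{z:|B_D(z)|=e^{-h}\}$$
is smooth. It bounds a compact subset of $\mathbb C_+$ that contains $D$. We claim that
$$2\sigma q(z)+\operatorname{Re}u(z)\ge(1+\sqrt\eta)\,h\qquad(z\in\mathcal C).\tag{9}$$
It suffices to show that, for $z\in\mathcal C$,

- (a) $\sigma w_\nu(z)\le\eta$ for all $\nu\in\Sigma_0$, and
- (b) $2\sigma q(z)+\operatorname{Re}u(z)\ge(1-C\eta)\,\sigma w_{\Sigma_0}(z)$.

Indeed, (1), (a) and (6) give
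$$h\le(1+C\eta)\,2\sigma w_D(z)\le(1+C\eta)(1-2\sqrt\eta)\,\sigma w_{\Sigma_0}(z),$$
and (9) then follows from (b).

Suppose first that $|z|/|\nu|\notin(\eta^2,\eta^{-2})$ for all $\nu\in\Sigma_0$. Then $\sigma w_\nu(z)\le|z||\nu|/(|z|-|\nu|)^2\le2\eta^2$, which gives (a). Lemma 4 gives (b).

Otherwise, $\eta^2<|z|/|\nu_0|<\eta^{-2}$ for some $\nu_0\in\Sigma_0$. The class of $\nu_0$ contains at least $\eta^{32}m/4$ elements of $D$. Each of them satisfies
$$w_\nu(z)\ge\frac{\theta|\nu|}{(|z|+|\nu|)^2}\ge\frac{\eta^{16}}{C|z|}.$$
By (1), $h\ge2\sigma w_D(z)$. Therefore
$$\sigma/|z|\le Ch\,\eta^{-48}/m\le C\eta^{450}\le\delta/4 .$$
For every $\nu\in\Sigma_0$, we have $|z+\bar\nu|\ge\max\{\theta|\nu|,|z|-|\nu|\}\ge\theta|z|/2$. So $\sigma w_\nu(z)\le\sigma/|z+\bar\nu|\le\delta/\theta\le\eta$, which is (a).

Furthermore, $\eta^2\le|z|\le K\eta^{-2}$ and $|\operatorname{Im}z|\ge|z|/2$. So (7) applies with some $\rho\ge|z|/4$. Together with (3), it gives
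$$2\sigma q(z)+\operatorname{Re}u(z)\ge2\sigma\operatorname{Re}\operatorname{tr}G(z)=2\sigma\sum_{\nu\in\Sigma}\frac{\sigma+\operatorname{Re}\nu}{|z+\bar\nu|^2}\ge2\sigma w_{\Sigma_0}(z).$$
This proves (b), and hence (9).

**Step 4: the approximation.** Since $B_\Lambda=B_\Sigma/B_D$, all poles of $B_\Lambda(z)(z-L)^{-1}$ in $\mathbb C_+$ lie in $D$. Hence
$$B_\Lambda(L)x'=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{e^{-u(z)}}{B_D(z)}\,B_\Sigma(z)(z-L)^{-1}x\,dz.$$
By Lemma 2 and (9), the integrand has norm at most $(2/\sigma)e^{-\sqrt\eta\,h}$.

At each $z\in\mathcal C$, some $\nu\in D$ has $|b_\nu(z)|\le e^{-1/m}$, and so $4\sigma w_\nu(z)\ge1/m$. Now $w_\nu(z)\le1$ and $\sigma w_\nu(z)\le K/|z+\bar\nu|$. It follows that $\sigma\ge1/(4m)$ and $|z|\le5mK$. The set $\mathcal C$ is a real algebraic curve of degree at most $2m$, so Crofton's formula bounds its length by $Cm^2K$. Consequently,
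$$\|B_\Lambda(L)x'\|_\infty\le K^C\exp(-\eta^{-3/2}).$$

Apply Lemma 1 with $v=x'$. Both $\|g_1\|_\infty$ and $\|g_1\|_1$ are at most $\|B_\Lambda(L)x'\|_\infty$, and hence so is $\|g_1\|_2$. Thus $\alpha e^{-tL}x'$ is within $K^C\exp(-\eta^{-3/2})\le\eta$ of a function in $E(\Lambda)$. By (8), this function is within $C\eta$ of $g$. Its real part is at least as close, and lies in $E(\Lambda)$ because $\Lambda$ is symmetric.

The statement about reductions follows from Proposition 1. ∎

## 4 Lower Bounds from the M/M/1 Queue

Consider a queue of capacity $m$ with fixed rates $0<\mu<\lambda$. The transient states are the queue lengths $0,\dots,m-1$, and $\mathbf{good}$ is the full queue. The queue starts empty. In this section, constants may depend on the rates and on other fixed parameters.

Rescale time so that $\lambda=1$, and put $\varrho=\sqrt{\mu/\lambda}$ and $L=-A$. We have $\alpha=e_0^T$, $\beta=e_{m-1}$ and $x=\mathbf 1$. The matrix $A$ is irreducible, as assumed in [1]. The pair $(\alpha,A)$ is observable, since for $k<m$ the last nonzero entry of $\alpha A^k$ is in position $k$.

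The matrix $L$ is diagonally similar to $(I-\varrho Z)(I-\varrho Z)^T$, where $Z$ is the lower shift matrix. So $\det L=1$, and the eigenvalues $\nu_1\le\dots\le\nu_m$ lie in $[(1-\varrho)^2,(1+\varrho)^2]$. This symmetric matrix differs by rank one from a tridiagonal Toeplitz matrix. Interlacing gives
$$\nu_j=1+\varrho^2-2\varrho\cos(j\pi/m)+O(1/m).$$
By a Riemann sum, for $0\le a\le1$,
$$\sum_{j\le am}\frac1{\nu_j}=\frac{2m}{\pi(1-\varrho^2)}\arctan\Big(\frac{1+\varrho}{1-\varrho}\tan\frac{\pi a}2\Big)+O(1),\tag{10}$$
where the arctangent is $\pi/2$ at $a=1$.

By Cramer's rule, the filling time has Laplace transform
$$f(s)=\frac1{\det(s+L)}=\prod_j\frac{\nu_j}{s+\nu_j}.$$
This is the classical representation as a sum of independent exponential times [16]. Its mean is $t_*=\sum_j1/\nu_j=m/(1-\varrho^2)+O(1)$, and its variance is $O(m)$.

The next lemma shows that a function in $E(\Lambda)$ dies out shortly after time $2\sum_\Lambda1/\nu$.

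**Lemma 6.** *For every $\epsilon>0$, there is $\kappa>0$, independent of $m$, with the following property. If $\Lambda\subseteq\operatorname{spec}(L)$, $t_1\ge2\sum_{\nu\in\Lambda}1/\nu+\epsilon m$ and $g\in E(\Lambda)$, then*
$$\|g\|_{L^2(t_1,\infty)}\le e^{-\kappa m}\|g\|_2 .$$

*Proof.* The function $F(z)=\hat g(-z)B_\Lambda(z)$ is strictly proper and has no poles in the closed right half-plane. Since $|B_\Lambda|=1$ on the imaginary axis, $F$ is the transform of a function of norm $\|g\|_2$. Fix $0<\sigma<(1-\varrho)^2/2$. On the line $\operatorname{Re}z=\sigma$,
$$|B_\Lambda(z)|^{-1}\le\prod_{\nu\in\Lambda}\frac{\nu+\sigma}{\nu-\sigma}\le\exp\Big(2\sigma\sum_{\nu\in\Lambda}\frac1\nu+C\sigma^3m\Big).$$
By Plancherel's theorem on this line, $\|e^{\sigma t}g\|_2$ is at most this quantity times $\|g\|_2$. Hence
$$\|g\|_{L^2(t_1,\infty)}\le e^{-\sigma\epsilon m+C\sigma^3m}\|g\|_2.$$
Taking $\sigma$ small enough proves the claim. ∎

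**Theorem 2.** *Fix $0<\mu<\lambda$ and $a\in[0,1]$, and let*
$$a^*=\frac12-\frac2\pi\arctan\sqrt{\mu/\lambda}.$$
*For the initially empty queue, the following hold as $m\to\infty$.*

1. *If $a<a^*$, every reduction of order at most $am$ has error at least $1-o(1)$ on $[0,m/(\lambda-\mu)]$.*
2. *If $a>a^*$, some reduction that keeps the $\lfloor am\rfloor$ slowest modes has error $e^{-\Omega(m)}$ on $[0,\infty)$.*

*Proof.* We have $\tan(\pi a^*/2)=(1-\varrho)/(1+\varrho)$. So at $a=a^*$, the sum (10) equals $t_*/2+O(1)$.

*Part 1.* By Proposition 1, the output $\bar y$ lies in some $E(\Lambda)$ with $|\Lambda|\le am$. By (10), there is a fixed $\epsilon>0$ such that $2\sum_\Lambda1/\nu\le t_*-3\epsilon m$ for large $m$. Put $t_1=t_*-2\epsilon m$.

We may assume that the error is at most one, so $|\bar y|\le2$ on $[0,t_1]$. Lemma 6 gives
$$\|\bar y\|_{L^2(t_1,\infty)}\le\frac{2\sqrt{t_1}\,e^{-\kappa m}}{1-e^{-\kappa m}}=o(1).$$
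Hence $\bar y(t)=o(1)$ at some $t\in[t_1,t_1+1]$. By Chebyshev's inequality, $y(t)=1-o(1)$ there. For large $m$, this $t$ is below $m/(\lambda-\mu)$.

*Part 2.* Let $\Lambda$ consist of the $\lfloor am\rfloor$ smallest eigenvalues. By (10), $2\sum_\Lambda1/\nu\ge t_*+\epsilon m$ for a fixed $\epsilon>0$ and large $m$.

We evaluate $g_1(t)=\alpha e^{-tL}B_\Lambda(L)\mathbf 1$ by Cauchy's formula. We have $\alpha(L-z)^{-1}\mathbf 1=(f(-z)-1)/z$, and the term $-1/z$ has no pole in $\mathbb C_+$. Drop this term and move the contour to the line $z=\sigma+\mathrm i\omega$, where $0<\sigma<(1-\varrho)^2$. This gives
$$|g_1(t)|\le\frac{e^{-\sigma t}}{2\pi\sigma}\int_{\mathbb R}|B_\Lambda(z)f(-z)|\,d\omega.$$
For small $|z|$, Taylor expansion and $\nu_j\le4$ yield
$$\begin{aligned}
\ln|B_\Lambda(z)f(-z)|&=\sigma\Big(t_*-2\sum_{\nu\in\Lambda}\frac1\nu\Big)+\frac{\sigma^2-\omega^2}2\sum_j\frac1{\nu_j^2}+O(m|z|^3)\\
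&\le m\big(-\epsilon\sigma+C\sigma^2-\omega^2/32+C|\omega|^3\big).
\end{aligned}$$
Fix a small $\omega_0>0$, and then a small $\sigma\le\omega_0^2/16$. For $|\omega|\le\omega_0$, the last expression is at most $-\epsilon\sigma m/2$.

For $|\omega|\ge\omega_0$, we have $|B_\Lambda(z)|\le1$ and $|\nu_j-z|^2\ge\nu_j^2+\omega^2/2$. The integrand is then at most $(1+\omega^2/32)^{-m/2}$.

Altogether, $|g_1(t)|\le e^{-\sigma t-\Omega(m)}$. Lemma 1 and Proposition 1 complete the proof. ∎

**Example 1.** For $\mu/\lambda=1/10$, we get $a^*\approx0.305$. In a sufficiently long queue, keeping 31% of the dimensions allows an exponentially small error. Keeping 30% is asymptotically no better than answering with the constant $d$.

Combining the two theorems determines the worst case.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $2m\le\gamma T\le\exp(m^c)$. Among observable pairs $(\alpha,A)$ with $m$ transient states and maximal exit rate $\gamma$, the worst-case least order of a reduction with error at most $\varepsilon$ on $[0,T]$ is $(\frac12+o(1))m$.*

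*Proof.* Theorem 1 gives the upper bound. For the lower bound, take the queue with $\lambda+\mu=\gamma$ and $\mu\le\lambda/3$, so that $m/(\lambda-\mu)\le T$. Apply Theorem 2 and let $\mu/\lambda\to0$. ∎

**Remark.** (1) Halving relies on the Markov structure. For $a$ slightly above $a^*$, the reduced system of Theorem 2 is stable and observable, and its output is uniformly bounded. By part 1, it cannot be halved again with small error.

(2) The error bound of [1, Theorem 2] decreases with time, so a certificate at a horizon $t_0$ covers all $t\ge t_0$. Since $E(\Lambda)$ is invariant under time shifts, the proof of part 1 also applies on $[t_0,\infty)$, with $t_*-t_0$ in place of $t_*$. Fix $b\in(0,1)$. For $t_0\le(1-b)t_*$, any certificate with a fixed tolerance below one therefore needs order $\Omega(m)$. For $t_0\ge(1+b)t_*$, the constant $d$ already has error $o(1)$.

In [1], one reduced trajectory may serve several initial states. The error at state $j$ is then the error of Definition 1 with $\alpha=e_j^T$, for the same $P$, $\bar A$ and $\bar x$. Theorem 1 does not extend to this setting.

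**Proposition 2.** *Let $m\ge2$ and $T>0$, and consider reductions of the queue of order less than $m$.*

1. *Every such reduction has error at least $\big(\frac{1-\varrho}{1+\varrho}\big)^2$ on $[0,T]$ at some state.*
2. *Fix $m$, $T$ and $\lambda$. As $\mu\to0$, every such reduction has error at least $1-o(1)$ on $[0,T]$ at state $0$ or at state $m-1$.*

*Proof.* The range of $P$ is a proper invariant subspace, so it is annihilated by a left eigenvector $\ell$ of $L$. Write its eigenvalue as $\nu=1+\varrho^2-2\varrho\cos\varphi$. After normalisation, the eigenvector recurrence gives
$$\ell_{m-1-j}=\varrho^jU_j(\cos\varphi),$$
where $U_j$ is the Chebyshev polynomial of the second kind. Since $|U_j(\cos\varphi)|\le j+1$, we have $\|\ell\|_1\le(1-\varrho)^{-2}$. From $L\mathbf 1=e_{m-1}$, we get $\ell\mathbf 1=1/\nu\ge(1+\varrho)^{-2}$.

The vector $v=P\bar x$ satisfies $\ell v=0$. So the error at $t=0$ is $\|\mathbf 1-v\|_\infty\ge\ell\mathbf 1/\|\ell\|_1$. This proves part 1.

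For part 2, assume that the error at state $0$ is at most one. The pair $(e_0^T,A)$ remains observable at $\mu=0$. By compactness, $v$ is therefore bounded uniformly for small $\mu$. Then $\ell v=0$ forces $v_{m-1}=O(\varrho)$, and the error at state $m-1$ and time $0$ is $1-O(\varrho)$. ∎

## 5 Discussions

We have determined the worst-case order of reductions satisfying $AP=P\bar A$. For one initial distribution, observable dynamics, fixed tolerance and $2m\le\gamma T\le\exp(m^c)$, it is asymptotically half of the original order. The lower bounds also hold for continuous-time Markov decision processes, which include CTMCs as the case of one action. A method with a better worst case must give up the exact relation $AP=P\bar A$.

Theorem 1 bounds the true error. It does not show that the particular Lyapunov function of [1] certifies this error. We made no attempt to optimise $c$, and the proof gives no useful estimate at practical sizes. It remains open whether the observability assumption and the bound on $\gamma T$ can be removed. We also do not know whether the exponentially small error found for the queue is attainable for general chains.
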